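# A universal $1/n$ bound for the constrained eigenvalue density of invariant ensembles with convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n$ eigenvalues of an invariant ensemble with Dyson index $\beta>0$ and a convex confining potential, conditioned to lie in an interval $[\sigma,\tau]$, bounded or not. We prove that the Kolmogorov distance between their mean distribution and the constrained equilibrium measure is at most $C_\beta/n$. The constant depends only on $\beta$. No smoothness is required, and the potential and the barriers may vary with $n$. The order $1/n$ is attained by the Gaussian potential. For a fixed convex polynomial potential and fixed barriers, we deduce that the mean density converges locally uniformly inside the support, and in $L^1$.

**Math Subject classification:** 15B52, 60B20, 31A15.

## 1. Introduction

Take a random Hermitian matrix with density proportional to $\exp(-n\frac\beta2\operatorname{tr}Q(X))$, and condition its spectrum to lie in $[\sigma,\tau]$. Dean and Majumdar [6] found the limiting eigenvalue density for $Q(x)=x^2$. Bouali [3] treated all convex polynomials of even degree and all $\beta>0$. He computed the equilibrium measure $\mu$, decided which of its edges are hard or soft, and showed that the mean eigenvalue distribution $\nu_n$ converges weakly to $\mu$.

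We ask how close $\nu_n$ is to $\mu$ at finite $n$. Our answer is that, for every convex confining $Q$, all barriers and all $n\ge1$,
$$\sup_x\big|\nu_n((-\infty,x])-\mu((-\infty,x])\big|\le \frac{C_\beta}{n}.$$
So the equilibrium measure predicts the expected number of eigenvalues in any interval, up to an error bounded in terms of $\beta$ alone.

The closest earlier results are the following.

- Götze and Tikhomirov [8] proved the Kolmogorov rate $1/n$ for the Gaussian and Laguerre unitary ensembles.
- For general $\beta$ and analytic, one-cut, non-critical potentials, the $1/n$ correction is known for smooth or analytic test functions [9, 12, 2]. Hard edges are allowed in [2]. These results do not reach indicator functions, and their constants depend on the potential.
- For such potentials on the whole line, Bourgade, Mody and Pain [4] proved an optimal local law and located the bulk eigenvalues within $O(\log n/n)$.
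- Nikeghbali [14] found the mean counting function of the limiting $\mathrm{Airy}_\beta$ process up to $o(1)$. Johnston [10] used convexity to bound normalized gaps independently of the potential.

To our knowledge the bound above is new even for $\beta=2$. It covers non-differentiable potentials, and it holds uniformly while an edge turns from soft to hard.

In Section 2 we describe the equilibrium measure and approximate it by a regular density (Theorem 2.3). In Section 3 we prove the main bound (Theorem 3.1) and deduce pointwise convergence of the density under a local smoothness assumption (Theorem 3.2). Section 4 gives examples, one of which shows that the rate is sharp. The appendix contains the estimates on test functions.

## 2. Preliminary

Call $Q:\mathbb R\to(-\infty,+\infty]$ *admissible* if it is convex, lower semicontinuous, finite on some open interval, and tends to $+\infty$ at $\pm\infty$. Barriers are included by setting $Q=+\infty$ outside $[\sigma,\tau]$. An admissible $Q$ grows at least linearly. The energy
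$$E_Q(\mu)=\iint\log\frac1{|x-y|}\,\mu(dx)\mu(dy)+\int Q\,d\mu$$
has a unique minimizer $\mu$ among probability measures. It has compact support and no atoms [16, Theorem I.1.3].

In the rest of this section $Q$ is finite and $Q'$ is Lipschitz. The constants $C,c$, and those implicit in $\asymp$, are absolute. Put $V=nQ$ and $F(x)=n\mu((-\infty,x])$.

We use three classical facts [16, Theorems I.1.3, IV.1.10, IV.1.11]. The support of $\mu$ is an interval, which we take to be $[-1,1]$ after an affine change of variable. The function $V(x)-2\int\log|x-y|\,dF(y)$ is constant on $[-1,1]$ and is not smaller outside. Finally,
$$\int_{-1}^1\frac{V'(x)\,dx}{\sqrt{1-x^2}}=0,\qquad\int_{-1}^1\frac{xV'(x)\,dx}{\sqrt{1-x^2}}=2\pi n.\tag{2.1}$$

Write $x=-\cos\theta$. A *density* is an even $2\pi$-periodic function $r$. Its *mass* is $\int_0^\pi r$. Its *potential* on $[-1,1]$ is $W(x)=2\int_0^\pi\log|x+\cos\phi|\,r(\phi)\,d\phi$, taken up to an additive constant. Let
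$$g(\theta,t)=\log\left|\frac{\sin\frac{\theta+t}2}{\sin\frac{\theta-t}2}\right|=2\sum_{k\ge1}\frac{\sin k\theta\,\sin kt}k,\qquad \hat g(\theta,t)=\exp\Big(-\Big|\log\tan\frac\theta2-\log\tan\frac t2\Big|\Big).$$
For $\theta,t\in(0,\pi)$ we have $g=2\operatorname{artanh}\hat g\ge2\hat g$, and
$$\int_0^\pi g(\theta,t)\frac{dt}{\sin t}=\frac{\pi^2}2.\tag{2.2}$$
By Fourier series, the possibly signed density with mass $n$ and Lipschitz potential $W$ is given by
$$\int_0^\theta r=\frac{n\theta}\pi+\frac1{2\pi^2}\int_0^\pi g(\theta,\phi)\,W'(-\cos\phi)\sin\phi\,d\phi.\tag{2.3}$$
Since $\partial_\theta g=\sin t/(\cos\theta-\cos t)$, differentiation in $t$ shows that
$$\partial_\theta\int_t^\pi g(\theta,\phi)\sin\phi\,d\phi=\sin\theta\,g(\theta,t)+q_\theta(t),\qquad q_\theta(t)=(\pi-t)\cos\theta-\sin t.\tag{2.4}$$
By convexity, the relation $V'(-\cos\theta)=V'(-1)+2\pi^2m([0,\theta])$ defines a positive measure $m$ on $[0,\pi]$.

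**Proposition 2.1.** *We have $\int\sin t\,m(dt)=n/\pi$, and $\frac d{d\theta}F(-\cos\theta)=\sin\theta\int g(\theta,t)\,m(dt)$.*

**Proof.** The equations (2.1) say that $V'(-1)+2\pi\int(\pi-t)\,m(dt)=0$ and $\int\sin t\,m(dt)=n/\pi$. Insert them in (2.3) and (2.4). ∎

This density can be rough and unbounded. We shall replace it by one that is smooth on the scale of $K$ eigenvalues, where $K$ is a large constant.

**Definition 2.2.** Let $A,K\ge1$. A smooth positive density $r$ of integer mass $n$ is *$(A,K)$-regular* if there are $d_-,d_+\in(0,1]$ with the following property. Put
$$d(\theta)=\min(d_-+|\theta|,\ d_++\pi-|\theta|),\qquad|\theta|\le\pi.$$
For each $\alpha$ there are $0<M\le An\,d(\alpha)$ and $\ell\in[K/M,1]$ such that, for $|y|\le1$,
$$\hat r(y):=\frac{d(\alpha)}M\,r\Big(\alpha+\frac{d(\alpha)}4y\Big)=h_0(y)+h_1(y)\int\lambda_t(y)\,\mathfrak m(dt)\ \ge\ \frac1A,$$
where:

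- $\|h_0\|_{C^3},\|h_1\|_{C^3}\le A$ and $h_1\ge1/A$;
- $\mathfrak m$ is a positive measure on $[-2,2]$ of mass at most $A$;
- $\lambda_t$ is the convolution of $\log\frac1{|y|}$ with a probability density supported in $[t-A\ell,t+A\ell]$, whose $j$th derivative is bounded by $A\ell^{-1-j}$ for $0\le j\le4$.

We call the interval $|\theta-\alpha|\le d(\alpha)/4$ the *block* at $\alpha$.

**Theorem 2.3.** *There is an absolute constant $A$ with the following property. Let $K\ge1$ be an integer, $n\ge AK$, and $x_0=-\cos\theta_0\in(-1,1)$. Then there are an $(A,K)$-regular density $r$, with mass $n'\ge n$ and potential $W$, and a function $f$, such that:*

1. *$W'\ge V'+f'-\dfrac{2(n'-n)}{1-x}$ on $(-1,1)$;*
2. *$\int_0^{\theta_0}r\le F(x_0)+AK$;*
3. *$f=2\pi^2\int_Jf_t\,m(dt)$ for some set $J$, where $f_t$ is $1$-Lipschitz, vanishes outside an interval of length $2\varepsilon_t$, and $\int_J\varepsilon_t\,m(dt)\le AK$.*

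**Proof of Theorem 2.3.**

**Step 1: scales.** Put $M(\theta)=\sin^2\theta\int\hat g(\theta,t)\,m(dt)$. Proposition 2.1 and the form of $\hat g$ give
$$M(\pi/2)\asymp n,\qquad c\Big(\frac\theta{\theta'}\Big)^3\le\frac{M(\theta)}{M(\theta')}\le C\frac\theta{\theta'}\quad(0<\theta\le\theta'\le\pi/2),\tag{2.5}$$
and the symmetric bounds on $[\pi/2,\pi)$. Let $[\theta_-,\theta_+]$ be the component of $\{M\ge K\}$ containing $\pi/2$. Put $d_-=\theta_-$ and $d_+=\pi-\theta_+$. If $n/K$ is large, then $d_\pm\le1$ and $M(\theta_\pm)=K$. For $\theta\in[0,\pi]$ let $\theta^*$ be the nearest point of $[\theta_-,\theta_+]$. Then $\sin\theta\le d(\theta)\asymp\sin\theta^*$.

Cut $[0,\pi]$ into *cells*. The two end cells are $[0,\theta_-)$ and $(\theta_+,\pi]$. The middle cells are the traces on $[\theta_-,\theta_+]$ of the sets $k\le\log\tan\frac t2<k+1$, $k\in\mathbb Z$. On each cell $d$ is constant up to a bounded factor. For $t\in[\theta_-,\theta_+]$ put
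$$\varepsilon_t=\frac{K\sin^2t}{100\,M(t)}.$$
By the definition of $M$, for every middle cell $I$,
$$\int_I\varepsilon_t\,m(dt)\le CK,\qquad\int_0^{\theta_-}t\,m(dt)\le\frac{CK}{d_-},\qquad\int_{\theta_+}^\pi(\pi-t)\,m(dt)\le\frac{CK}{d_+}.\tag{2.6}$$

**Step 2: moving the mass of $m$.** Let $J=\{t\in[\theta_-,\theta_+]:\hat g(\theta_0,t)\ge\frac12\}$. Let $\xi$ be a random variable with a fixed smooth even density supported in $[-1,1]$. We move each $t$ to a random point $t'$, whose law we call $\chi_t$:

- $t'=0$ if $t<\theta_-$, and $t'=\pi$ if $t>\theta_+$;
- $-\cos t'=-\cos t+\varepsilon_t\xi$ if $t\in J$;
- $-\cos t'=-\cos t+\varepsilon_t(\xi-1)$ for all other $t$.

In the middle cells $|t'-t|\le\frac1{20}\sin t$. By (2.6), the integral of $|t'-t|$ against $\chi_t(dt')m(dt)$ over any one cell is at most $CK/d$.

Suppose that a Lipschitz function $p$ satisfies $|p'(t)|\le4\sin^2\frac t2$ for $t<\theta$ and $|p'(t)|\le4\cos^2\frac t2$ for $t>\theta$. Then
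$$\iint|p(t')-p(t)|\,\chi_t(dt')\,m(dt)\le\frac{C_1K}{d(\theta)},\tag{2.7}$$
with $C_1\ge1$ absolute. To see this, take $\theta\le\pi/2$. The cells meeting $[\theta/2,\pi/2]$ contribute at most $CK/d$ each. For the others $|p'|\le Cd^2$, so they contribute at most $CKd$ each. Both series are geometric.

Define $W_0$ by
$$(W_0'-V')(-\cos\theta)=2\pi^2\int e_t(\theta)\,m(dt),\qquad e_t(\theta)=\chi_t([0,\theta])-\mathbf 1_{t\le\theta}.$$
By (2.4) and Proposition 2.1, the density with mass $n$ and potential $W_0$ is
$$\begin{aligned}r_0(\theta)&=\iint\big[\sin\theta\,g(\theta,t')+q_\theta(t')-q_\theta(t)\big]\chi_t(dt')\,m(dt)\\&=\sin\theta\iint g(\theta,t')\,\chi_t(dt')\,m(dt)+a_-\cos^2\tfrac\theta2+a_+\sin^2\tfrac\theta2.\end{aligned}\tag{2.8}$$
Only middle cells contribute to the last integral. Applying (2.7) to $q_0$ and $q_\pi$ gives $|a_\pm|\le CK/d_\pm$.

**Step 3: a lower bound.** Let $p(t)=2\sin\theta\,\hat g(\theta,t)+q_\theta(t)$. For $t<\theta$,
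$$p'(t)=(1+\cos\theta)\tan^2\tfrac t2+1-\cos t\in\big[0,\,4\sin^2\tfrac t2\big],$$
and symmetrically $|p'(t)|\le4\cos^2\frac t2$ for $t>\theta$. Since $g\ge2\hat g$, (2.7) and (2.8) give
$$r_0(\theta)\ge\frac{2M(\theta)}{\sin\theta}-\frac{C_1K}{d(\theta)}.$$
Let $K'$ be a large absolute integer multiple of $K$, and put
$$r=r_0+K'(\varpi_-+\varpi_+),\qquad\varpi_\pm(\theta)=\frac1\pi\,\frac{\sinh d_\pm}{\cosh d_\pm\pm\cos\theta}.$$
This density is smooth. Its mass is $n'=n+2K'$ and its potential is
$$W=W_0+2K'\log(\cosh d_-+x)+2K'\log(\cosh d_+-x).$$
Where $M(\theta)\ge C_1K$ we have $r\ge M(\theta)/d(\theta)$. Elsewhere (2.5) shows that $\theta$ is within $Cd_\pm$ of the corresponding endpoint, so $\varpi_-+\varpi_+\ge c/d(\theta)$. Thus, if $K'/K$ is large enough,
$$r(\theta)\ge c\,M(\theta^*)/d(\theta)\qquad(0\le\theta\le\pi).\tag{2.9}$$

**Step 4: regularity.** We treat $0\le\alpha\le\pi/2$, the other cases being symmetric. Put $d=d(\alpha)$, $M=M(\alpha^*)$ and $\ell=K/M$. Then $M\le Cnd$ by (2.5), and $\hat r\ge c$ by (2.9). Call a term *tame* if its $k$th derivative is $O(Md^{-1-k})$ on the block for $0\le k\le3$. Tame terms go into $h_0$.

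The terms $K'\varpi_\pm$ are tame. So are the last two terms of (2.8), because (2.5) gives $|a_-|\le CM/d$ and $|a_+|\le Cn\le CM/d^3$.

Next take $t$ in a middle cell with $|t-\alpha|>d/2$. On the block $\big||\theta|-t'\big|\asymp d+t$, so $|\cos\theta-\cos t'|\asymp(d+t)^2$. The formulas for $g$ and $\partial_\theta g$ then give
$$|\partial_\theta^kg(\theta,t')|\le Cd^{-k}\frac{d\sin t}{(d+t)^2}\le Cd^{-k}\,\hat g(\alpha^*,t),\qquad0\le k\le3.$$
So the total contribution of these $t$ to (2.8) is tame.

The remaining $t$ have total $m$-mass at most $CM/d^2$, and their laws $\chi_t$ are smooth bumps of width $\asymp\ell d$. If $\sin\alpha<d/2$, then $\alpha\le4d_-$ and $\ell\asymp1$. Their contribution is then tame too, and we take $\mathfrak m=0$, $h_1=1$. Suppose instead that $\sin\alpha\ge d/2$, and let $y,y'$ be the block coordinates of $\theta,t'$. Then $g(\theta,t')+\log|y-y'|$ is bounded in $C^3$ as a function of $y$. We take $h_1=\sin\theta/d$, and for $\mathfrak m$ the image of $(d^2/M)\,m$ restricted to these $t$. Hence $r$ is $(A,K)$-regular with an absolute $A$.

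**Step 5: properties 1–3.** For $t\in J$ let $f_t$ be the primitive of $e_t$ in the variable $x$ that vanishes at $-1$. Since $\xi$ is centred, $f_t$ vanishes for $|x+\cos t|\ge\varepsilon_t$. The set $J$ meets at most three cells, so property 3 follows from (2.6).

For $t\notin J$ with $t\le\theta_+$ we have $e_t\ge0$. The right end cell contributes only when $\theta>\theta_+$, and then
$$m((\theta_+,\theta])\le\frac{CK}{d_+(\pi-\theta)}\le\frac{CK}{1-x}.$$
So $W'\ge V'+f'-(CK+2K')/(1-x)$. This gives property 1 when $K'/K$ is large.

By (2.3),
$$\int_0^{\theta_0}r-F(x_0)\le2K'+\int\Big(\int_0^\pi g(\theta_0,\phi)\,e_t(\phi)\sin\phi\,d\phi\Big)m(dt).$$
We bound the inner integral in four cases.

- For $t>\theta_+$ it is nonpositive.
- For $t<\theta_-$ it is at most $Ct^2$, by (2.2).
- For middle $t\notin J$ it is at most $C\varepsilon_t\,\hat g(\theta_0,t)$.
- For $t\in J$ it is at most $C\varepsilon_t$. Indeed, in the variable $x$ the function $e_t$ is bounded and has mean zero. On its support, $g$ is $-\log|x-x_0|$ plus a function of bounded oscillation, and the logarithm has bounded mean oscillation.

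Summing over the cells with (2.6) proves property 2. ∎

## 3. Constrained eigenvalues density

Fix $\beta>0$. The *ensemble $(n,V)$ on an interval $\Sigma$* is the probability measure on $\Sigma^n$ with density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-\beta V(x_i)/2}.$$
Let $N(x)$ be the number of $x_i\le x$. For an admissible $Q$, let $\nu_n$ be the expectation of $\frac1n\sum\delta_{x_i}$ in the ensemble $(n,nQ)$ on $\mathbb R$, and let $h_n$ be its density. When $Q=+\infty$ outside $[\sigma,\tau]$, this is the mean distribution of the conditioned eigenvalues.

**Theorem 3.1.** *For each $\beta>0$ there is a constant $C_\beta$ such that, for every admissible $Q$ with equilibrium measure $\mu$ and every $n\ge1$,*
$$\sup_{x\in\mathbb R}\big|\nu_n((-\infty,x])-\mu((-\infty,x])\big|\le\frac{C_\beta}n.$$

In particular $|\int\varphi\,d\nu_n-\int\varphi\,d\mu|\le C_\beta/n$ for every function $\varphi$ of total variation at most one. Also, the expected number of eigenvalues outside the support of $\mu$ is at most $2C_\beta$.

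**Theorem 3.2.** *Fix $\beta>0$ and an admissible $Q$. Suppose that on an open interval $I$ the function $Q$ is $C^2$ and $\mu$ has a Lipschitz density $h$. Then for each compact $I_0\subset I$ there is $C=C(\beta,Q,I,I_0)$ such that, for all large $n$,*
$$\sup_{I_0}|h_n-h|\le C\,\frac{\log\log n}{\sqrt{\log n}}.$$
*If $Q$ is a convex polynomial on $[\sigma,\tau]$ and $+\infty$ outside, then $h_n\to h$ locally uniformly in the interior of the support of $\mu$, and in $L^1(\mathbb R)$.*

We do not claim that the rate in Theorem 3.2 is sharp.

### 3.1 Proof of Theorem 3.1

Constants now depend on $\beta$, and on $A$ when a regular density is involved.

We use the FKG inequality in the following form [11]. If a probability density $p$ on $\mathbb R^k$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then any two square integrable nondecreasing functions have nonnegative covariance. The hypothesis is stable under products. It holds for functions of one coordinate, and for log-concave functions of the difference of two coordinates. In particular it holds for the ordered eigenvalues, as noted in [1].

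**Lemma 3.3.** *(a) Multiplying the weight $e^{-\beta V/2}$ by a nonnegative nonincreasing function does not decrease $\mathbb EN(x)$.*

*(b) On $[-1,1]$, if $n'\ge n$ and $W'\ge V'-2(n'-n)/(1-x)$, then $\mathbb E_{n,V}N(x)\le\mathbb E_{n',W}N(x)$.*

**Proof.** Part (a) is the FKG inequality. For (b), condition the ensemble $(n',W)$ on its $n'-n$ largest points $y_j$. The other $n$ points lie below $\min y_j$ and have potential $W-2\sum\log(y_j-x)$. Its derivative is at least $V'$, so (a) applies. ∎

The next lemma is only a tool, and we claim no priority for it. Variance bounds valid for all weights are known for $\beta=2$; see [5]. The comparison of covariances in the proof is Newman's [13].

**Lemma 3.4.** *Let $\operatorname{Im}z>0$. Let $f$ be a real Lipschitz function with equal limits at $\pm\infty$ and $|f'(x)|\le\operatorname{Im}z/|x-z|^2$. Then in every ensemble $X=\sum f(x_i)$ satisfies*
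$$\operatorname{Var}X\le C,\qquad|\operatorname{Cov}(X,N(x))|\le C\quad\text{for all }x.$$

**Proof.** We may take $z=i$. Put $x=\tan(\varphi/2)$. The angles have density proportional to $\prod_{i<j}|\sin\frac{\varphi_j-\varphi_i}2|^\beta\prod w(\varphi_i)$ for some periodic weight $w$. As a function of $\varphi$, $f$ is periodic and $\frac12$-Lipschitz.

Let $S=\sum\varphi_i$. On $\{\varphi\in\mathbb R^n:\varphi_1<\dots<\varphi_n<\varphi_1+2\pi\}\times[0,2\pi)$ consider the probability density
$$p(\varphi,v)\propto\prod_{i<j}\sin^\beta\frac{\varphi_j-\varphi_i}2\ \prod_iw(\varphi_i)\ e^{-\beta(S-v)^2/8}.$$
The lifts of a configuration on the circle form one orbit of the shift $\varphi\mapsto(\varphi_2,\dots,\varphi_n,\varphi_1+2\pi)$, which adds $2\pi$ to $S$. Hence the configuration has its original law under $p$, and $Y=S-v$ is independent of it and Gaussian with variance $4/\beta$. In particular $\operatorname{Var}S\le C$.

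The function $\sin^\beta(u/2)\,e^{\beta u^2/8}$ is log-concave on $(0,2\pi)$. The density $p$ is a product of such functions of $\varphi_j-\varphi_i$, of the factors $e^{\beta v\varphi_i/4}$, and of functions of one variable. So the FKG inequality applies to $p$. Since $S/2\pm X$ are nondecreasing, $\operatorname{Var}X\le\frac14\operatorname{Var}S$.

The function $H_a=\sum\lfloor(\varphi_i-a)/2\pi\rfloor$ is also nondecreasing, so
$$2|\operatorname{Cov}(X,H_a)|\le\operatorname{Cov}(S,H_a)=\operatorname{Cov}(Y,H_a)+\operatorname{Cov}(v,H_a).$$
Since $H_a-S/2\pi$ depends only on the configuration, the first term equals $\operatorname{Cov}(Y,S)/2\pi\le C$. The formula for $p$ defines $\mathbb E[H_a\mid v]$ for all real $v$. This function is nondecreasing by FKG, and by the shift it increases by $1$ over a period. So the second term is at most $2\pi$. Finally $N(\tan\frac a2)=H_{-\pi}-H_a$ almost surely. ∎

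**Proposition 3.5.** *For each $A$ there are $K_0$ and $C$ with the following property. Let $r$ be $(A,K)$-regular with $K\ge K_0$, mass $n$ and potential $W$. Then in the ensemble $(n,W)$ on $[-1,1]$ the function*
$$u(\theta)=\mathbb EN(-\cos\theta)-\int_0^\theta r$$
*satisfies $U:=\max_{[0,\pi]}|u|\le C$.*

We first fix notation. Extend $u$ to an odd function on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $u(\zeta)$ for its Poisson extension at $\zeta=\alpha+i\eta$, $\eta>0$. Let $\Lambda$ be the Fourier multiplier $|k|$. Put
$$c_\zeta(\theta)=\tfrac12\cot\tfrac{\zeta-\theta}2,\qquad g_\zeta(\theta)=\log\left|\frac{\sin\frac{\zeta+\theta}2}{\sin\frac{\zeta-\theta}2}\right|,\qquad D(\zeta)=\int_{\mathbb T}c_\zeta\,du.$$
Fourier series and an integration by parts give, for $0<\eta\le1$,
$$\Lambda c_\zeta=ic_\zeta',\qquad\int_{\mathbb T}u\,\Lambda g_\zeta=2\pi u(\zeta),\qquad\pi|\partial_\eta u(\zeta)|\le|D(\zeta)|\le\frac{CU}\eta.\tag{3.1}$$
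For $\psi\in C^3(\mathbb T)$ put
$$k_\psi(\theta,\phi)=\tfrac12\big(\psi(\theta)-\psi(\phi)\big)\cot\tfrac{\theta-\phi}2,\qquad\mathcal D\psi(\theta)=k_\psi(\theta,\theta)+k_\psi(\theta,-\theta).$$
Let $\|\psi\|$ be the infimum of $\iint|\nabla^3\Psi|$ over the $C^3$ functions $\Psi$ on $\mathbb T\times[0,1]$ that equal $\psi$ at height $0$ and vanish near height $1$.

**Proof of Proposition 3.5.**

**Step 1: the loop equation** (compare [9]). Write $x_i=-\cos\theta_i$ and $L=\sum(\delta_{\theta_i}+\delta_{-\theta_i})-r\,d\theta$. Then $L$ has mass zero and $\mathbb EL=du$. With $\kappa=2/\beta-1$,
$$\mathbb E\iint k_\psi\,dL\,dL+\kappa\int\mathcal D\psi\,du+\kappa\int r\,\mathcal D\psi=-2\pi\int u\,\Lambda(r\psi).\tag{3.2}$$
For even $\psi$ every term vanishes by symmetry. For odd $\psi$, integrate by parts along the vector field $\sum\psi(\theta_i)\partial_i$, remembering the Jacobian $\prod\sin\theta_i$. With $\Pi=L+r\,d\theta$ this gives
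$$\mathbb E\Big[\iint k_\psi\,d\Pi\,d\Pi+\kappa\int\mathcal D\psi\,d\Pi-\int\psi\,\partial_\theta W\,d\Pi\Big]=0.$$
Inserting $\partial_\theta W=\mathrm{p.v.}\int_{\mathbb T}\cot\frac{\theta-\phi}2\,r(\phi)\,d\phi$ and expanding gives (3.2).

**Step 2: the error terms.** We claim that
$$\Big|\mathbb E\iint k_\psi\,dL\,dL\Big|\le C(1+U^2)\|\psi\|,\qquad\Big|\int\mathcal D\psi\,du\Big|\le CU\|\psi\|.\tag{3.3}$$
Let $s(z)=\sum(z-x_i)^{-1}$. By Lemma 3.4, $\|s(z)-\mathbb Es(z)\|_{L^2}\le C/|\operatorname{Im}z|$. Here $|\operatorname{Im}z|$ may be replaced by $\operatorname{dist}(z,[-1,1])$. To see this, let $x$ be real at distance $2\delta$ from $[-1,1]$. Apply the maximum principle to the $L^2$-valued function $((z-x)^2-\delta^2)(s-\mathbb Es)$ on $|z-x|\le\delta$. On the boundary the first factor has modulus $2\delta|\operatorname{Im}z|$.

Now $\int c_\zeta\,d\Pi=\sin\zeta\,s(-\cos\zeta)$, and $\operatorname{dist}(\cos\zeta,[-1,1])\ge c|\eta\sin\zeta|$ for $|\eta|\le1$. So
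$$\mathbb E\Big|\int c_\zeta\,dL-D(\zeta)\Big|^2\le\frac C{\eta^2}.\tag{3.4}$$
The addition formula for the cotangent gives $k_{c_\zeta}(\theta,\phi)=c_\zeta(\theta)c_\zeta(\phi)+\frac14$. Hence $\iint k_{c_\zeta}\,dL\,dL=(\int c_\zeta\,dL)^2$, and $\mathcal Dc_\zeta$ has total variation at most $C/\eta^2$. This proves (3.3) for $\psi=c_\zeta$, with $\eta^{-2}$ in place of $\|\psi\|$.

For general $\psi$ we use an almost analytic extension, as in the Helffer–Sjöstrand formula. Take an extension $\Psi$, make it even in $\eta$, and put $\tilde\psi=\sum_{j=0}^2\frac{\eta^j}{j!}(i\partial_\alpha-\partial_\eta)^j\Psi$. Then $|\bar\partial\tilde\psi|\le C\eta^2|\nabla^3\Psi|$. The Cauchy–Pompeiu formula on the cylinder gives $\psi=-\frac1\pi\iint\bar\partial\tilde\psi(\zeta)\,c_\zeta\,d\alpha\,d\eta$, and (3.3) follows by linearity.

**Step 3: a forbidden range for $U$.** We show that for some $C_2=C_2(A,\beta)$ and every $K$,
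$$U\notin[C_2,\ K/C_2].\tag{3.5}$$
Suppose that $U$ lies in this interval. We shall choose a large $T$ first and then $C_2$. The constants $C$ in this step depend on neither. For $C_2$ large, all lengths below are within the range of Lemma A.1 of the appendix.

Since $u$ is odd, $u(\theta_1)=U$ for some $\theta_1$. The function $u+\int_0^\theta r$ is nondecreasing. By Lemma A.1(a), $u\ge3U/4$ on $[\theta_1,\theta_1+U/(8r(\theta_1))]$. Let $\alpha$ be the midpoint of this interval, $\varrho=r(\alpha)$, and $\zeta_t=\alpha+itU/\varrho$. The tail bound for the Poisson kernel gives
$$u(\zeta_{1/T})\ge\tfrac34U-CU/T.\tag{3.6}$$
Next take $\psi=g_{\zeta_T}/r$ in (3.2). By (3.1), (3.3) and Lemma A.1(c),
$$|u(\zeta_T)|\le C+CU/T.\tag{3.7}$$

To connect these two heights, let $1/T\le t\le T$ and take in (3.2) the function $\psi$ of Lemma A.1(b) for $\zeta=\zeta_t$. Write $D=D(\zeta_t)$ and $\eta=tU/\varrho$, and recall from that lemma that $b\asymp K/\varrho$. By (3.1), (3.3) and (3.4),
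$$|D(D-2\pi i\varrho)|\le C\Big(\frac U{\eta^2}+\frac\varrho\eta+\frac{U^2}{b\eta}+\frac{\varrho U}b\Big)\le CT^2\varrho^2\Big(\frac1U+\frac UK\Big)\le\frac{CT^2\varrho^2}{C_2}.$$
For $C_2$ large the right side is less than $\pi^2\varrho^2$, so $|D|\ne\pi\varrho$. At $t=T$ we have $|D|\le C\varrho/T<\pi\varrho$. By continuity $|D|<\pi\varrho$ for all these $t$, and therefore $|D|\le CT^2\varrho/C_2$. Integrating (3.1) in $\eta$ gives
$$|u(\zeta_T)-u(\zeta_{1/T})|\le CT^3U/C_2.$$
Together with (3.6) and (3.7) this yields $\frac34\le C/T+CT^3/C_2$. That is false for suitable $T$ and $C_2$, which proves (3.5).

**Step 4: deformation.** Let $C_2$ be the constant of (3.5) for $\pi A$. The constant density $n/\pi$ is $(\pi,n)$-regular and has constant potential. For its ensemble $U=o(n)$, by the classical convergence to the arcsine law (see [2]). So (3.5) gives $U<C_2$ for it once $n$ is large. This is the case when $K_0$ is large, because Definition 2.2 forces $n\ge K/(3A)$.

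The densities $(1-s)r+sn/\pi$, $0\le s\le1$, are $(\pi A,K)$-regular. To check this, replace $M$ by $(1-s)M+sAn\,d(\alpha)$ and keep $\ell$. Along this family $U$ is continuous, avoids the value $C_2$ if $K\ge C_2^2$, and is less than $C_2$ at $s=1$. Hence $U<C_2$ at $s=0$. ∎

**Proof of Theorem 3.1.**

**Step 1: reduction.** The functions $Q_k(x)=\inf_y\big(Q(y)+k(x-y)^2\big)$ are admissible, have Lipschitz derivatives, and increase to $Q$. For fixed $n$ their measures $\nu_n$ converge to that of $Q$, by dominated convergence.

Their equilibrium measures $\mu_k$ satisfy $E_{Q_j}(\mu_k)\le E_Q(\mu)$ for $j\le k$, so they are tight. By lower semicontinuity and monotone convergence, every limit point has $E_Q$-energy at most $E_Q(\mu)$. Thus $\mu_k\to\mu$, and the distribution functions converge because $\mu$ has no atoms.

We may therefore work in the setting of Theorem 2.3. By reflection it suffices to prove $\mathbb EN(x)\le F(x)+C$. By monotonicity and continuity we may take $x\in(-1,1)$. Fix an integer $K\ge K_0$, for the constant $A$ of Theorem 2.3. We may assume $n\ge\max(AK,18)$, since otherwise the bound is trivial.

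**Step 2: barriers at both edges.** Fix $x_0\in(-1,1)$ and take $r,W,f$ from Theorem 2.3. In this step all ensembles are on $[-1,1]$. The function $f_t/(2\varepsilon_t)$ satisfies the hypothesis of Lemma 3.4 with $z=-\cos t+i\varepsilon_t$. So
$$\Big|\frac d{ds}\mathbb E_{n,V+sf}N(x_0)\Big|=\frac\beta2\Big|\operatorname{Cov}\Big(N(x_0),\sum f(x_i)\Big)\Big|\le CK.$$
Lemma 3.3(b), Proposition 3.5 and Theorem 2.3 now give
$$\mathbb E_{n,V}N(x_0)\le\mathbb E_{n',W}N(x_0)+C\le F(x_0)+C.\tag{3.8}$$

**Step 3: removing the barriers.** By Lemma 3.3(a), it suffices to bound $\mathbb EN(x)$ in the ensemble $(n,V)$ on $(-\infty,1]$. Let $R$ be its one-point function, of mass $n$. Given the points $y_j<-1$, the remaining points form an ensemble on $[-1,1]$ with potential $V-2\sum\log(x-y_j)$. Lemma 3.3(b) and (3.8) yield
$$\int_{-1}^xR\le F(x)+C.\tag{3.9}$$
It remains to show that $\int_{-\infty}^{-1}R\le C$. We use a local form of the infinite–finite range inequality for weighted polynomials (see [16]).

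For $t\ge0$ put $\Phi(t)=\frac12V(-1-t)-\int\log(1+t+y)\,dF(y)+\text{const}$, with $\Phi(0)=0$. Then $\Phi\ge0$ and $\Phi''\ge\int(1+t+y)^{-2}dF(y)$. Hence, for all $s>0$,
$$\Phi(t)\ge\frac{t^2F(-1+s)}{2(t+s)^2}.$$
Choose $t_1$ with $\Phi(t_1)=1$. By this inequality and convexity,
$$F(-1+s)\le2(1+s/t_1)^2,\qquad\Phi(t)\ge t/t_1-1.\tag{3.10}$$
Taking $s=2$ shows that $t_1\le1$, since $n\ge18$.

Let $P$ be the characteristic polynomial of the ensemble $(n-1,V)$ on $(-\infty,1]$, and let $G(z)=|P(z)|^\beta\exp\big(-\beta\int\log|z-y|\,dF(y)\big)$. Up to one common constant factor, $R=\mathbb EG$ on $[-1,1]$ and $R(-1-t)=e^{-\beta\Phi(t)}\,\mathbb EG(-1-t)$. With $z=-(w+w^{-1})/2$, the function
$$G(z)\,|1-w^2|\,\big|1+(1-w)/\sqrt{t_1}\big|^{-6}$$
equals $|H(w)|^\beta$ for a bounded holomorphic function $H$ on the unit disc. The Fejér–Riesz inequality [7, Theorem 3.13], valid for every exponent $\beta>0$, says that $\int_{-1}^1|H|^\beta dw\le\frac12\int_0^{2\pi}|H(e^{i\theta})|^\beta d\theta$.

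On the circle, $|1-w^2|\,d\theta=2|dx|$ and $|1+(1-w)/\sqrt{t_1}|^2\ge1+(1+x)/t_1$. For $0<w<1$ we have $z=-1-t$, with $(1-w)^2\le2t$, $w^{-1}\le2(1+t)$ and $(1-w^2)|dw|=2w^2|dt|$. Therefore
$$\int_0^\infty\frac{G(-1-t)\,dt}{(1+t/t_1)^5}\le C\int_{-1}^1\frac{G(x)\,dx}{(1+(1+x)/t_1)^3}.$$
By (3.10), $e^{-\beta\Phi(t)}\le C(1+t/t_1)^{-5}$. Taking expectations and using (3.9) and (3.10), we get
$$\int_{-\infty}^{-1}R\le C\int_{-1}^1\frac{R(x)\,dx}{(1+(1+x)/t_1)^3}\le C.\qquad∎$$

### 3.2 Proof of Theorem 3.2

We show that $h_n$ hardly varies over $\log n$ mean spacings, using the logarithmic cutoff of the Mermin–Wagner argument. Constants may now depend on $Q$, $I$ and $I_0$. Fix $x_0\in I_0$.

Let $N_B$ be the number of eigenvalues in an interval $B$ near $x_0$. Dominating $\mathbf 1_B$ by a tent function, we get $\|N_B\|_{L^2}\le C(1+n|B|)$ from Theorem 3.1 and Lemma 3.4.

If $|B|\le\log n/n$, we also have $\operatorname{Var}N_B\le C(\log\log n)^2$. Indeed, $\mathbf 1_B$ differs from a trapezoid with ramps of length $1/n$ only on those ramps. Doubling the ramps repeatedly writes the trapezoid as a sum of $O(\log\log n)$ functions, each satisfying the hypothesis of Lemma 3.4 up to a bounded factor.

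For $\psi\in C_c^\infty(I)$ let $q(x,y)=\frac{\psi(x)-\psi(y)}{x-y}$ and
$$S_\psi=\sum_i\Big(\psi'-\frac{\beta n}2Q'\psi\Big)(x_i)+\frac\beta2\sum_{i\ne j}q(x_i,x_j).$$
Integration by parts gives $\mathbb E\sum\psi(x_i)\partial_iX=-\mathbb E[XS_\psi]$ for Lipschitz $X$. In particular $\mathbb ES_\psi=0$. Taking $X=S_\psi$ and using $\mathbb ES_{\psi\psi'}=0$ gives
$$\mathbb ES_\psi^2=\mathbb E\Big[\sum_i\Big(\psi'^2+\frac{\beta n}2Q''\psi^2\Big)(x_i)+\frac\beta2\sum_{i\ne j}q(x_i,x_j)^2\Big].$$

Choose $\psi(x)=\omega(\log|x-x_0|/\log n)$, where $\omega$ is smooth, equals $1$ on $(-\infty,-\frac12]$, and vanishes on $[-\frac14,\infty)$. The term containing $Q''$ is $O(n^{7/4})$. With $s=|x-x_0|+n^{-1/2}$ and $s'=|y-x_0|+n^{-1/2}$,
$$|q(x,y)|\le\frac{C(1+|\log(s/s')|)}{(s+s')\log n}.$$
The expected number of pairs in two dyadic shells of sizes $s,s'$ is at most $Cn^2ss'$. Where $q\ne0$ there are $O(\log n)$ choices for the smaller shell, and the sum over the larger one converges geometrically. Hence $\mathbb ES_\psi^2\le Cn^2/\log n$.

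Let $x_0<y\le x_0+\log n/n$, so that $\psi=1$ near $[x_0,y]$. Letting $X$ run through smooth approximations of $N_{[x_0,y]}$ gives
$$n|h_n(x_0)-h_n(y)|=|\operatorname{Cov}(N_{[x_0,y]},S_\psi)|\le Cn\,\frac{\log\log n}{\sqrt{\log n}}.$$
By Theorem 3.1, the average of $h_n(y)$ over these $y$ is $h(x_0)+O(1/\log n)$. This proves the first assertion.

In the polynomial case $\mu$ has a density that is smooth in the interior of its support [3]. The first assertion applies there, and Scheffé's lemma gives convergence in $L^1$. ∎

## 4. Examples

*Example 1.* Let $Q(x)=x^2$, without barriers. The support of $\mu$ is $[-\sqrt2,\sqrt2]$. By [15], the largest eigenvalue, centred at $\sqrt2$ and rescaled, converges to the Tracy–Widom law $TW_\beta$, which charges $(0,\infty)$. Hence
$$\liminf_{n\to\infty}n\,\nu_n((\sqrt2,\infty))\ge\mathbb P(TW_\beta>0)>0.$$
So the order $1/n$ in Theorem 3.1 is optimal for every $\beta$.

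*Example 2.* Add a barrier at $\sigma\ge-\sqrt2$. The equilibrium density is [6, 3]
$$\frac1{2\pi}\sqrt{\frac{b-x}{x-\sigma}}\,(2x+b-\sigma)\quad\text{on }(\sigma,b),\qquad b=\frac{\sigma+2\sqrt{\sigma^2+6}}3.$$
Theorem 3.1 holds with one constant for all $\sigma$, including the window $\sigma+\sqrt2=O(n^{-2/3})$ in which the edge changes type. The same constant serves for $x^2-2\alpha_n\log x$ on $[\sigma_n,\tau_n]\subset[0,\infty]$, with arbitrary $\alpha_n\ge0$.

*Example 3.* For $Q(x)=|x|$ the equilibrium density is $\pi^{-2}\operatorname{arccosh}(\pi/|x|)$ on $[-\pi,\pi]$. The potential is not differentiable and the density is unbounded in the bulk. The bound $C_\beta/n$ is unchanged.

## Appendix

Constants here depend only on $A$. The notation is that of Proposition 3.5.

**Lemma A.1.** *There is $\varepsilon=\varepsilon(A)>0$ with the following property. Let $r$ be $(A,K)$-regular, $\varrho=r(\alpha)$, $b=\varepsilon K/\varrho$, and $\zeta=\alpha+i\eta$ with $0<\eta\le b$. Then $b\le1$, and:*

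*(a) For $|\theta-\alpha|\le b$ we have $\varrho/2\le r\le2\varrho$ and $|r^{(j)}|\le C\varrho b^{-j}$, $j\le3$.*

*(b) There is a function $\psi$ with*
$$\|\psi\|\le\frac C{\eta^2},\quad\|\psi-c_\zeta\|\le\frac C{b\eta},\quad\|\Lambda(r\psi-\varrho c_\zeta)\|_{L^1}\le\frac{C\varrho}b,\quad\Big|\int r\,\mathcal D\psi\Big|\le\frac{C\varrho}\eta.$$

*(c) The function $\psi=g_\zeta/r$ satisfies $\|\psi\|\le C/(\varrho\eta)$ and $|\int r\,\mathcal D\psi|\le C$.*

**Proof.** We begin with estimates in one block. For $z=y+i\xi$ put
$$\delta_t(z)=|z-t|+\ell,\qquad\mathcal R(z)=1+\int\log_+\frac1{\delta_t(z)}\,\mathfrak m(dt),\qquad S(z)=1+\int\delta_t(z)^{-3}\,\mathfrak m(dt).$$
On the real axis, $\lambda_t=\log(1/\delta_t)+O(1)$ and $|\lambda_t^{(j)}|\le C\delta_t^{-j}$ for $1\le j\le3$. Together with $\hat r\ge1/A$, this gives $\hat r\asymp\mathcal R$ on $[-1,1]$.

Extend $\hat r$ to the box $|y|\le\frac12$, $0\le\xi\le\frac12$ by $\hat r(z)=\int\hat r(y+\xi s)\phi(s)\,ds$, where $\phi$ is a fixed smooth probability density supported in $[-1,1]$. The derivatives of order $j$ of the extension of $h_1\lambda_t$ are $O(\delta_t(z)^{-j})$. If $2\xi\le|y-t|+\ell$, this follows by differentiating under the integral. Otherwise, put the derivatives on the kernel and use the bounded mean oscillation of $h_1\lambda_t$. By Hölder's inequality, on the box,
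$$\hat r\asymp\mathcal R,\qquad|\nabla^j(1/\hat r)|\le CS^{j/3}\mathcal R^{-2}\quad(1\le j\le3),\qquad\iint S\le C/\ell.\tag{A.1}$$
Since $\mathcal R\ge1$ and $|\log\delta_t(z)-\log\delta_t(z')|\le\log(1+|z-z'|/\ell)$, we also have
$$\mathcal R(z')\le C\,\mathcal R(z)\log(2+|z-z'|/\ell).\tag{A.2}$$
Fix a smooth even cutoff $\omega$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$.

**(a)** We have $\varrho\ge M/(A\,d(\alpha))$, so $b\le\varepsilon A\ell\,d(\alpha)$. The claim follows from $|\hat r^{(j)}|\le C\ell^{-j}$ for $1\le j\le3$.

**(b)** Take $\psi=\omega(\frac{\theta-\alpha}b)\,c_\zeta\,\varrho/r$. Extend $c_\zeta$ to height $\xi$ by $\omega(\xi)c_{\zeta+i\xi}$. With $\delta=|\theta-\alpha|+\eta+\xi$, the third derivatives are $O(\delta^{-4})$, so $\|c_\zeta\|\le C/\eta^2$. To extend $\psi-c_\zeta$, multiply this extension by
$$\omega\Big(\frac{\theta-\alpha}b\Big)\,\omega\Big(\frac\xi b\Big)\frac\varrho{r(\theta)}-1.$$
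This factor is $O(\delta/b)$, and it equals $-1$ for $\delta\ge2b$. The third derivatives of the product are $O(\delta^{-3}/b)$ for $\delta\le2b$ and $O(\delta^{-4})$ beyond. Integration gives the first two bounds.

The function $r\psi-\varrho c_\zeta$ is a sum of dyadic pieces of size $\varrho/(2^kb)$, each smooth on the scale $2^kb$. The image of such a piece under $\Lambda$ has $L^1$ norm at most $C\varrho/(2^kb)$. This gives the third bound.

On the support of $\mathcal D\psi$ we have $r\le2\varrho$, and $\int|\psi'|\le C/\eta$. Also $\int|\psi(\theta)-\psi(-\theta)||\cot\theta|\,d\theta\le C/\eta$. For this, use $|\psi'|\le C/\eta^2$ where $|\sin\theta|\le\eta$, and the Cauchy–Schwarz inequality elsewhere. This gives the fourth bound.

**(c)** By symmetry take $0\le\alpha\le\pi/2$, and put $d_0=d_-+\alpha\asymp d(\alpha)$. In the block at $\alpha$ put $\eta'=4\eta/d(\alpha)\le C\ell$ and $\Gamma(\theta)=-\omega(y)\log|y+i\eta'|$. Write
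$$g_\zeta(\theta)=\Gamma(\theta)-\Gamma(-\theta)+g^0(\theta).$$
For $|\theta|\le\pi$ and $0\le k\le3$,
$$|\partial^kg^0(\theta)|\le C\gamma(\theta)\,d(\theta)^{-k},\qquad\gamma(\theta)=\frac{d_0\,d(\theta)}{(d_0+|\theta|)^2}.$$
For $|\theta|\le2d_0$ this holds because $g^0$ is odd and its derivatives of order $k\ge1$ are $O(d_0^{-k})$. For $|\theta|\ge2d_0$ it holds because $g^0=g_\zeta$, $|\partial^kg_\zeta|\le C\alpha|\theta|^{-k-1}$ and $g_\zeta(\pi)=0$.

*The norm of $g^0/r$.* Since $d$ is $1$-Lipschitz, there is a partition of unity $(\omega_j)$ with bounded overlap in which $\omega_j$ is supported inside the middle half of the block at some $\alpha_j$, and is smooth on that scale. Then $\sum\gamma(\alpha_j)\le C\int\gamma/d\le C$. In block coordinates, extend $\omega_jg^0/\hat r$ by $\omega_jg^0\,\omega(\xi)/\hat r(z)$. Scaling and (A.1) give $\|\omega_jg^0/r\|\le C\gamma(\alpha_j)/(M\ell)$, with the parameters $M,\ell$ of that block. So $\|g^0/r\|\le C/K\le C/(\varrho\eta)$.

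*The norm of $\Gamma/r$.* Let $\delta=|z+i\eta'|$. Use the extension $-\omega(y)\omega(\xi)\log\delta/\hat r(z)$. By (A.1) and Young's inequality,
$$\|\Gamma/r\|\le\frac CM\iint\Big[\frac1{\delta^3\mathcal R}+\Big(1+\log_+\frac1\delta\Big)\frac S{\mathcal R^2}\Big].\tag{A.3}$$
By (A.2) the first term integrates to at most $C/(\eta'\mathcal R(0))$, so it contributes at most $C/(\varrho\eta)$.

For the second term put $L_t=\log_+\frac1{|t|+\ell}$. Since $|t|+\ell\le\delta_t+\delta$, we have $\log_+(1/\delta)\le L_t+\log(1+\delta_t/\delta)$. Integrate over the regions $\delta_t\asymp2^k\ell$. On each of them $\log(1+\delta_t/\delta)$ has integral at most $C(2^k\ell)^2$. With (A.2) this gives
$$\iint\Big(1+\log_+\frac1\delta\Big)\delta_t^{-3}\mathcal R^{-2}\le\frac C\ell\Big(1+\frac{L_t}{\mathcal R(t)^2}\Big).$$
Let $\nu(dt)=L_t\,\mathfrak m(dt)$. For $|t'|\ge|t|$ we have $|t-t'|+\ell\le2(|t'|+\ell)$, so $\mathcal R(t)\ge c\,(1+\nu\{|t'|\ge|t|\})$. Consequently
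$$\int\frac{L_t}{\mathcal R(t)^2}\,\mathfrak m(dt)\le C\int\frac{\nu(dt)}{(1+\nu\{|t'|\ge|t|\})^2}\le C.$$
Thus the second term of (A.3) contributes at most $C/(M\ell)\le C/K$. The term $\Gamma(-\theta)/r$ has the same norm, since $r$ is even. This proves the bound on $\|\psi\|$.

*The integral.* We have $\int r\,\mathcal D\psi=\int g_\zeta\cot\theta+\int g_\zeta'\log r$. The first term is bounded by (2.2), because $0\le g_\zeta(\theta)\le g(\alpha,\theta)$ on $(0,\pi)$.

In the second term we split $g_\zeta$ as above. Each piece is supported in a block, so $\log r$ may be replaced there by $\log\hat r$. Since $\int_{-1}^1|\log\hat r|\le C$, the piece $\omega_jg^0$ contributes $O(\gamma(\alpha_j))$. The derivative of $\Gamma$ is odd in $y$ and is $O(1/|y|)$. Since $\hat r\ge1/A$, each of the pieces $\Gamma(\pm\theta)$ contributes at most
$$C\int_0^1\frac{|\hat r(y)-\hat r(-y)|}y\,dy\le C.$$
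The last inequality follows from Definition 2.2 and the identity $\int_0^\infty\big|\log\big|\frac{y-y'}{y+y'}\big|\big|\frac{dy}y=\frac{\pi^2}2$ for $y'\ne0$. ∎
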